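# Iterate-Averaging Sign Algorithms With Large Step Sizes and Continuous Regressors: Asymptotic Normality Without Linearization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the averaged sign-error algorithm with step sizes $n^{-\gamma}$, for stationary signals whose regressors have all moments. Suppose that the samples are independent given a rapidly mixing hidden sequence and that their conditional laws satisfy uniform continuity conditions. We prove a functional central limit theorem for the averaged iterates, centered at their mean, under one inequality relating $\gamma$ to the sublevel sets of the cost. The cost need not be differentiable or have a unique minimizer. The inequality always holds if $\gamma<1/6$. For i.i.d. linear regression with zero-mean regressors having a density, it holds for all $\gamma<1/2$ and every nonzero independent noise, and $1/2$ is sharp. If the mean update has a nonsingular linearization with a power remainder, the limit covariance is the optimal one for every $0<\gamma<1$. Without the hidden-sequence structure, we extend the theorem of Yin, Krishnamurthy, and Ion for uniformly mixing signals from $\gamma>2/3$ to $\gamma>5/8$, and we remove its smoothness assumptions on conditional laws.**

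***Index Terms*—Adaptive filtering, coupling, degenerate minimum, invariance principle, iterate average, sign algorithm.**

## I. INTRODUCTION

Starting from the invariance theorem of Yin, Krishnamurthy, and Ion [1], this work asks how much regularity the averaging method of Polyak and Ruppert [2], [3] needs when it is applied to a sign algorithm. We show that for large step sizes and continuous regressors, convexity can take the place of linearization.

Let $Z_n=(y_n,\varphi_n)\in\mathbb R\times\mathbb R^r$, $n\in\mathbb Z$, be stationary. With a nonrandom $\theta_1$, the algorithm is

$$\theta_{n+1}=\theta_n+a_nf_n(\theta_n),\qquad \overline\theta_n=\frac1n\sum_{j=1}^n\theta_j,\qquad a_n=n^{-\gamma},\quad 0<\gamma<1, \tag{1}$$

where $f_n(\theta)=\varphi_n\operatorname{sgn}(y_n-\theta'\varphi_n)$. It seeks a minimizer of the convex cost $L(\theta)=\mathbf E(|y_1-\theta'\varphi_1|-|y_1|)$. Put $f(\theta)=\mathbf Ef_1(\theta)$, so that $-f$ is a subgradient of $L$.

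By [1, Theorem 2.7], the process $n^{-1/2}\sum_{j\le nt}(\theta_j-\theta_*)$ converges to a Brownian motion with the optimal covariance. That theorem requires $2/3<\gamma<1$, a unique minimizer $\theta_*$, and a stable linearization of the conditional mean of $f_n$.

Later results for dependent data keep a nonsingular linearization and take $\gamma>1/2$. See [4], [5] for Markovian noise, and [6] for a mini-batch algorithm with uniformly mixing data. Li, Lei, and Wu [7] treat the scalar quantile recursion with finite memory and identify a bias of order $a_n$. Lauand and Meyn [8] allow all $0<\gamma<1$ for Lipschitz updates. They obtain the optimal covariance for linear recursions and ask for a nonlinear counterpart.

At a degenerate minimizer, the unaveraged iterates can have non-Gaussian limits [9], [10], and so can the exact least absolute deviation estimate [11]. Averages are known to be normal near stable manifolds of minimizers [12], and at a fixed step size [13]. We know of no limit theorem for (1) that leaves the local shape of the cost unspecified.

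Our main result, Theorem 2.6, is of this kind. In the regression model of Section III, it gives asymptotic normality for every nonzero noise law when $\gamma<1/2$. The noise may have atoms, gaps, or no moments. Theorem 2.7 returns to the regular case. Its first part contains the uniformly mixing case of [1, Theorem 2.7]. Its second part gives the optimal covariance about the mean for all $0<\gamma<1$. Theorem 2.6 and this second part use a structural condition, (C) below, which is not assumed in [1].

Several tools are borrowed. We combine perturbed test functions, as in [1], with the use of loss values in place of subgradients, as in [14]. We use Mineka's coupling in the form of [15], with a concave distance as in [16]. Comparing paths with common endpoints to bound a variance from below is familiar for inhomogeneous Markov chains [17]. Controlling a monotone drift by an interior ball is an idea from [18].

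Section II states the results, Section III applies them to two signal models, and Section IV discusses their limits. The proofs are in the Appendix.

A prime denotes transposition, $\|\cdot\|_q$ is the $L^q$ norm, and $c,C$ are positive constants that may change. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $U\prec u$ if $\|U\|_q\le C_{q,\delta}n^\delta u$ for all $q<\infty$ and $\delta>0$. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices. If $\|U\|_q\le C_qn^Cu$ for all $q$, as is always the case below, it is equivalent to having $|U|\le n^\delta u$ w.o.p. for each $\delta>0$.

## II. ITERATE-AVERAGING SIGN-ERROR ALGORITHMS

### A. Convergence

Let $\mathbf E_n$ denote conditional expectation given $\mathcal F_n=\sigma(Z_j:j<n)$. Let $B(k)$ be the total variation distance between the conditional law of $Z_k$ given $\mathcal F_0$ and its unconditional law.

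**(A)** The sequence $\{Z_n\}$ is stationary and ergodic, $\varphi_1$ has all moments, and $\mathbf E\varphi_1\varphi_1'>0$. There is a $b\ge2$ such that $\|B(k)\|_q=O(k^{-b})$ for every $q<\infty$.

*Remark 2.1:* Uniform mixing with coefficients satisfying $\sum_k\eta^{1/2}(k)<\infty$, as in [1], gives $b=2$, because $\eta$ is nonincreasing. Absolute regularity with coefficients decaying faster than every power gives every $b$.

We do not pursue the alternative in [1] that $\{Z_n\}$ be a martingale difference sequence. Multiplying the $Z_n$ by independent fair signs gives any integrable sequence this property and changes no iterate. By itself, the property therefore does not restrict the dependence.

Under (A), $L$ is Lipschitz and has compact sublevel sets. Let $\Theta_*$ be its set of minimizers, and fix $\theta_*\in\Theta_*$. Write $\operatorname{dist}(\theta)$ for the distance from $\theta$ to $\Theta_*$, and put $\Lambda=L-\min L$.

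Let $d_n$ be the diameter of $\{\Lambda\le a_n\}$, and let $s_n$ be the radius of the largest ball inside this set. The Lipschitz property and convexity give

$$ca_n\le s_n\le d_n,\qquad d_n\ \text{is nonincreasing},\qquad d_n/a_n\ \text{is nondecreasing}. \tag{2}$$

In particular, $d_n\le d_j\le2d_n$ for $n/2\le j\le n$. The next condition links the step size to the cost.

**(B)** For some $c_0>0$,
$$\frac{a_n^2+d_n^3}{a_ns_n^2}=O(n^{1/2-c_0}).$$

We may assume that $2c_0<1-\gamma$. Condition (B) implies $d_n/a_n=O(n^{1/2-c_0})$. By (2), it holds in each of the following cases:

- $\gamma<1/6$, for every cost;
- $\gamma<1/2$, if $d_n/s_n=n^{o(1)}$, which is automatic when $r=1$;
- $\gamma<1$, if $\Lambda(\theta)\asymp|\theta-\theta_*|^2$ near $\theta_*$.

**Theorem 2.2:** Assume (A). For every $\rho>0$, $\operatorname{dist}(\theta_n)\le\rho$ w.o.p., and hence $\operatorname{dist}(\theta_n)\to0$ w.p. 1. If (B) also holds, then $|\theta_n-\theta_*|\prec d_n$. Both bounds hold, uniformly in $m\in[n/2,n]$, for the recursion restarted from $\theta_*$ at time $m$.

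### B. Asymptotic Normality

**(C)** There is a stationary sequence $W=\{W_n\}$ in a Polish space whose absolute regularity coefficients $\beta(k)$ decay faster than every power. Given $W$, the $Z_n$ are independent with laws $P_{W_n}$, and the kernel $P_w$ has the following properties.

1. $\sup_w\int|\varphi|^3dP_w<\infty$, and $\sup_{w,\,|v|=1}P_w(|v'\varphi|\le t)\to0$ as $t\to0$.
2. There are an open convex set $\mathcal N\supset\Theta_*$ and constants $p,z_0>0$ as follows. Call $(y,\varphi)$ *free* if $\theta\mapsto y-\theta'\varphi$ has no zero in $\mathcal N$, and put
$$\mu_w(\cdot)=P_w\big((y,\varphi)\text{ is free},\ \varphi\operatorname{sgn}(y-\theta_*'\varphi)\in\cdot\,\big).$$
Then $\mu_w\wedge\mu_w(\cdot-z)$ has mass at least $2p$ for all $w$ and all $|z|\le z_0$.

*Remark 2.3:* A free sample produces the same update at every point of $\mathcal N$. For i.i.d. signals satisfying (A), take $W$ constant. Then (C) holds as soon as $\varphi_1$ has a density and
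$$P(y_1\ne\theta'\varphi_1\text{ for all }\theta\in\Theta_*)>0. \tag{3}$$
Indeed, part 1 follows from absolute continuity. For a small $\mathcal N$, the measure $\mu_w$ is nonzero and has a density, so part 2 follows from continuity of translation in $L^1$.

Put $e_n=y_n-\theta_*'\varphi_n$. We call the signals *symmetric* if $\{(e_n,\varphi_n)\}$ has the same law as $\{(-e_n,\varphi_n)\}$, or the same law as $\{(e_n,-\varphi_n)\}$. Define
$$S_n=\sum_{j=1}^n(\theta_j-\mathbf E\theta_j),\qquad Q_n=\mathbf ES_nS_n'.$$

Two lemmas replace the usual linear representation of $S_n$. The first says that the algorithm forgets its past.

**Lemma 2.4:** Assume (A)–(C). Fix $0<\delta<c_0$ and put $K_n=\lceil n^\delta d_n^2/a_n^2\rceil$. The joint law of $(Z_j)_{j<n-2K_n}$ and $(\theta_n,Z_n,Z_{n+1},\dots)$ is at negligible total variation distance from the product of their laws. If the signals are symmetric, $\mathbf E\theta_n-\theta_*$ is negligible.

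The second says that the fluctuations do not cancel in the sum.

**Lemma 2.5:** Assume (A)–(C). For each $\delta>0$, all large $n$, and all unit vectors $v$,
$$n^{-\delta}\max_{j\le n}\frac{j\,s_j^4}{a_j^2}\ \le\ v'Q_nv\ \le\ n^{\delta}\sum_{j\le n}\frac{d_j^4}{a_j^2}. \tag{4}$$

**Theorem 2.6:** Assume (A)–(C). Then
$$nQ_n^{-1/2}(\overline\theta_n-\mathbf E\overline\theta_n)\ \Rightarrow\ N(0,I).$$
Moreover, let $v=v_n$ be any unit vectors, and put $k_n(t)=\max\{k\le n:v'Q_kv\le t\,v'Q_nv\}$. Then $v'S_{k_n(\cdot)}/(v'Q_nv)^{1/2}$ converges weakly in $D[0,1]$ to standard Brownian motion. If the signals are symmetric, both statements hold with the iterates centered at $\theta_*$.

### C. Asymptotic Efficiency

In the regular case the covariance can be identified. The following condition concerns only the law of a single sample.

**(D)** For a symmetric matrix $H>0$ and some $0<\lambda\le1$,
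$$f(\theta)=-H(\theta-\theta_*)+O(|\theta-\theta_*|^{1+\lambda}).$$

Put
$$\xi_j=f_j(\theta_*),\qquad \Sigma=\sum_{j\in\mathbb Z}\mathbf E\xi_0\xi_j',\qquad S^*=H^{-1}\Sigma H^{-1},\qquad w_n(t)=\frac1{\sqrt n}\sum_{j\le nt}(\theta_j-\theta_*).$$
The matrix $S^*$ is the optimal covariance of [1].

**Theorem 2.7:** Assume (A) and (D).

i) If $\max\{\frac1{1+\lambda},\frac12+\frac1{4b}\}<\gamma<1$, then $w_n(\cdot)$ converges weakly in $D^r[0,1]$ to a Brownian motion with covariance $S^*t$.

ii) If (C) holds, then for every $0<\gamma<1$ the process $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ has this same limit, and $Q_n/n\to S^*$. If the signals are also symmetric, $w_n(\cdot)$ has this limit as well.

*Remark 2.8:* Taking expectations in [1, eq. (4)] gives (D) with $\lambda=1$ and $H=-D_{\rm SE}$. This matrix is symmetric because the integral of $f$ around every polygon vanishes, so the Hurwitz condition gives $H>0$. For the bounded uniformly mixing signals of [1], part i) therefore applies with $5/8<\gamma<1$. It uses neither boundedness of the signals nor smoothness of $\mathbf E_nf_n(\theta)$.

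## III. CASE STUDIES

### A. Regression With Arbitrary Noise

**Corollary 3.1:** Let $y_n=\theta_*'\varphi_n+e_n$, where the pairs $(\varphi_n,e_n)$ are i.i.d. and $e_1$ is independent of $\varphi_1$. Suppose that $\varphi_1$ has a density, mean zero, and all moments, and that $P(e_1\ne0)>0$. Then $d_n/s_n=n^{o(1)}$, and Theorem 2.6 applies for every $0<\gamma<1/2$. If $e_1$ or $\varphi_1$ has a symmetric law, the centering may be taken to be $\theta_*$.

*Remark 3.2:* In this model the two sides of (4) agree up to a factor $n^{o(1)}$. Let $\gamma<1/2$, and suppose that $P(|e_1|\le t)\asymp t^\alpha$ as $t\to0$, where $\alpha\ge0$. Then (16) in the Appendix gives $d_n=a_n^{1/(1+\alpha)}n^{o(1)}$, and $v'\overline\theta_n$ has standard deviation
$$n^{-\frac12+\gamma\frac{\alpha-1}{\alpha+1}+o(1)}.$$
For every noise law, this standard deviation is at most $n^{-1/2+\gamma+o(1)}$. Under symmetry, a small $\gamma$ thus estimates $\theta_*$ at nearly the root-$n$ rate, even if $L$ is constant near $\theta_*$.

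The range of $\gamma$ in the corollary cannot be enlarged.

**Proposition 3.3:** Let $r=1$ and $\theta_1=\theta_*=0$ in Corollary 3.1. Let $\varphi_1$ be uniform on $[-1,1]$, and let $e_1=\pm1$ with equal probabilities. For every $1/2\le\gamma<1$, the standardized average is not asymptotically normal.

### B. Blind Multiuser Detection

The DS/CDMA model of [1, Sec. IV] has the form $Z_n=W_n+\varpi_n$. Here $W_n$ is bounded and stationary, and $\varpi_n$ is independent nondegenerate white Gaussian noise. Suppose that $W$ has the mixing rate in (C).

Then (A) and part 1 of (C) are immediate. For part 2, take any bounded open convex $\mathcal N\supset\Theta_*$. Samples with $|\varphi|\le1$ and $y>\sup_{\mathcal N}|\theta|$ are free, so $\mu_w$ has a density bounded below on the unit ball, uniformly in $w$. The density of $Z_1$ is positive and smooth, with Gaussian decay of its derivatives, which gives (D) with $\lambda=1$.

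The averaged sign-error detector therefore has covariance $S^*/n+o(1/n)$ and is asymptotically normal about its mean for every $0<\gamma<1$. It may be centered at $\theta_*$ when $\gamma>1/2$.

## IV. FURTHER REMARKS

Condition (C) excludes discrete regressors and tapped delay lines. For such signals we have proved only Theorems 2.2 and 2.7 i). We do not claim that the exponents $1/6$ and $5/8$ are sharp.

Without symmetry, Theorems 2.6 and 2.7 ii) describe the fluctuations about the mean. They do not assert that the bias is smaller than these fluctuations. Estimating the bias and $Q_n$ recursively, without knowing the shape of the cost, is a natural next problem.

## APPENDIX

### A. Preliminary Estimates

For $k\ge0$, let
$$\Gamma_j(k)=\int|\varphi|\;d\big|P(Z_{j+k}\in\cdot\mid\mathcal F_j)-P(Z_0\in\cdot)\big|.$$
Splitting the integral at $|\varphi|=(k+1)^\delta$ and using (A) gives
$$\|\Gamma_j(k)\|_q\le C_{q,\delta}(k+1)^{\delta-b}. \tag{5}$$
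Hence $\Gamma_j=\sum_k\Gamma_j(k)$ has all moments.

*1) Averaging.* Suppose that $|G(\theta,Z_j)|\le2|\varphi_j|$ and that $G(\cdot,Z_j)$ has Lipschitz constant $M|\varphi_j|$. Put $\overline G(\theta)=\mathbf EG(\theta,Z_0)$ and $A=\sum_{j=m}^{l-1}a_j^2$. Then
$$\Big\|\sum_{j=m}^{l-1}a_j[G(\theta_j,Z_j)-\overline G(\theta_j)]\Big\|_q\le C_q(\sqrt A+MA). \tag{6}$$

To prove this, let $\widetilde G_j(\theta)=\sum_{i\ge j}[\mathbf E_jG(\theta,Z_i)-\overline G(\theta)]$. This function is bounded by $2\Gamma_j$ and has Lipschitz constant $M\Gamma_j$. The variables
$$G(\theta_j,Z_j)-\overline G(\theta_j)+\widetilde G_{j+1}(\theta_j)-\widetilde G_j(\theta_j) \tag{7}$$
are martingale differences, bounded in every $L^q$. By Burkholder's inequality, their weighted sum has norm $O(\sqrt A)$. Replacing $\widetilde G_{j+1}(\theta_j)$ by $\widetilde G_{j+1}(\theta_{j+1})$ costs $O(MA)$. Summation by parts bounds the remaining telescoping terms by $O(a_m)=O(\sqrt A)$.

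*2) A Liapunov inequality.* Let $\Pi$ be the projection onto a closed convex set, let $\rho>0$, and put $V(\theta)=(\rho^2+|\theta-\Pi\theta|^2)^{1/2}$. Write $\ell_j(\theta)=|y_j-\theta'\varphi_j|$ and
$$\chi_j=\ell_j(\Pi\theta_j)-(y_j-\varphi_j'\Pi\theta_j)\operatorname{sgn}(y_j-\varphi_j'\theta_j)\ge0.$$
Then $(\theta_j-\Pi\theta_j)'f_j(\theta_j)=\ell_j(\Pi\theta_j)-\ell_j(\theta_j)-\chi_j$. Expanding $|\theta_{j+1}-\Pi\theta_j|^2$ and using concavity of the square root, we get
$$V(\theta_{j+1})\le V(\theta_j)-a_j\frac{\ell_j(\theta_j)-\ell_j(\Pi\theta_j)+\chi_j}{V(\theta_j)}+\frac{a_j^2|\varphi_j|^2}{2\rho}.$$
The function $[\ell_j(\theta)-\ell_j(\Pi\theta)]/V(\theta)$ satisfies the hypotheses of (6) with $M=3/\rho$. Therefore
$$V(\theta_l)+\sum_{j=m}^{l-1}a_j\frac{\Lambda(\theta_j)-\Lambda(\Pi\theta_j)+\chi_j}{V(\theta_j)}\le V(\theta_m)+\mathcal E_{m,l},\qquad \|\mathcal E_{m,l}\|_q\le C_q\Big(\sqrt A+\frac A\rho\Big). \tag{8}$$

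*3) Sign changes.* For $t>0$, let $\omega_j(\theta,t)=2|\varphi_j|1_{\{\ell_j(\theta)\le t|\varphi_j|\}}$. This bounds $|f_j(\vartheta)-f_j(\theta)|$ whenever $|\vartheta-\theta|\le t$. With $\mathbf e_i$ the coordinate vectors,
$$\omega_j(\theta,t)\le\sqrt r\sum_{i=1}^r\mathbf e_i'\big[f_j(\theta-2\sqrt r\,t\,\mathbf e_i)-f_j(\theta+2\sqrt r\,t\,\mathbf e_i)\big]. \tag{9}$$
Indeed, every summand is nonnegative. If the left side is nonzero, the summand for which $|\mathbf e_i'\varphi_j|$ is largest equals $2|\mathbf e_i'\varphi_j|\ge2|\varphi_j|/\sqrt r$.

### B. Proof of Theorem 2.2

Let $\Pi$ project onto $\Theta_*$. Taking $m=1$, $l=n$, and $\rho=\sqrt A$ in (8) gives
$$\operatorname{dist}(\theta_n)\prec1+n^{1/2-\gamma}. \tag{10}$$
Define $\kappa(\rho)=\inf\{\Lambda(\theta)/\operatorname{dist}(\theta):\operatorname{dist}(\theta)\ge\rho\}$. This function is bounded and nondecreasing. By convexity it is positive, and $\kappa(d_n)\ge a_n/d_n$.

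Suppose that $\rho\kappa(\rho)\ge n^{3\delta}a_n$. Then w.o.p., simultaneously for all $m\in[n/2,n]$ and with $N=n-m$,
$$\mathcal E_{m,n}\le n^\delta\big(a_n\sqrt N+Na_n^2/\rho\big)\le\rho+2n^{2\delta}Na_n^2/\rho\le\rho+2n^{-\delta}Na_n\kappa(\rho).$$
Let $m$ be the last index in $[n/2,n]$ with $\operatorname{dist}(\theta_m)\le\rho$, or $\lceil n/2\rceil$ if there is none. For $m<j\le n$ we have $\Lambda(\theta_j)/V(\theta_j)\ge\kappa(\rho)/\sqrt2$. Also $a_n\kappa(\rho)\le\rho$ for large $n$. Thus (8) yields
$$\operatorname{dist}(\theta_n)\le\operatorname{dist}(\theta_m)+3\rho-Na_n\kappa(\rho)/2.$$
Consequently, w.o.p.,
$$\operatorname{dist}(\theta_{\lceil n/2\rceil})\le na_n\kappa(\rho)/6\quad\Longrightarrow\quad\operatorname{dist}(\theta_n)\le4\rho. \tag{11}$$
For fixed $\rho$, the premise holds w.o.p. by (10). This proves the first assertion.

Now assume (B). For $d_n\le\rho\le d_1$, choose $j\le n$ with $d_j\le\rho\le2d_j$. Then
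$$\kappa(\rho)\ge\frac{a_j}{d_j}\ge\frac{\rho\,a_j}{2d_j^2}\ge c\rho\,j^{-(1-\gamma-2c_0)},$$
so $na_n\kappa(\rho)\ge cn^{2c_0}\rho$.

Put $\rho_{n,i}=\max(d_n,d_1n^{-ic_0})$. We know that $\operatorname{dist}(\theta_n)\prec\rho_{n,0}$. If $\operatorname{dist}(\theta_n)\prec\rho_{n,i}$, then (11) applies with $\rho=n^{3\delta}\rho_{n,i+1}$, and its premise holds w.o.p. because $na_n\kappa(\rho)\ge cn^{c_0}\rho_{n,i}$. Hence $\operatorname{dist}(\theta_n)\prec\rho_{n,i+1}$. Finitely many steps give $\operatorname{dist}(\theta_n)\prec d_n$. Since $\Theta_*$ has diameter at most $d_n$, the second assertion follows.

For a restarted recursion, an index with $\operatorname{dist}(\theta_m)\le\rho$ always exists. The conclusion of (11) then holds without its premise. □

### C. A Coupling

Fix $n$ and put $h=z_0a_n$. On a subinterval of $[n/2,n]$ we run two copies $\theta_j,\widehat\theta_j$ of the recursion, with the same $W$ and with samples $Z_j,\widehat Z_j$. Let $X_j=(\theta_j-\widehat\theta_j)/h$ and $D_j=|X_j|$.

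At time $j$, choose a control $u_j$ with $|u_j|\le1$ as a function of the past. Put $z=hu_j/a_j$ and $w=W_j$. Let $\nu$ be the multiple of $\mu_w\wedge\mu_w(\cdot-z)$ that has mass $p$. Both $\nu$ and its translate by $-z$ are at most $\mu_w/2$.

Independently of $W$ and the past, draw $\eta_j\in\{1,-1,0\}$ with probabilities $p,p,1-2p$, and proceed as follows.

- If $\eta_j=1$, draw $\zeta\sim\nu/p$. Let $Z_j,\widehat Z_j$ be free samples with updates $\zeta$ and $\zeta-z$, drawn from the conditional law of a free sample given its update.
- If $\eta_j=-1$, do the same with the two roles exchanged.
- These two cases use the same submeasure of $P_w$ for both copies. If $\eta_j=0$, draw $Z_j=\widehat Z_j$ from the normalized remainder.

Given $W$ and the joint past, each sample has law $P_{W_j}$. While both iterates lie in $\mathcal N$,
$$X_{j+1}=X_j+\eta_ju_j+1_{\{\eta_j=0\}}\frac{a_j}h\big[f_j(\theta_j)-f_j(\widehat\theta_j)\big]. \tag{12}$$

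The *joining control* is $u_j=X_j/\max(D_j,1)$, with identical samples used once $D_j=0$. We claim that there is a function $\psi$ with $\psi(0)=0$ and $\psi(D)\asymp\sqrt{1+D}$ for $D>0$ such that, under this control,
$$\mathbf E[\psi(D_{j+1})\mid W,\text{past}]\le\psi(D_j)-c(1+D_j)^{-3/2} \tag{13}$$
whenever $D_j>0$ and both iterates lie in $\mathcal N$.

Write $D=D_j$. If $\eta_j=\pm1$, then $D_{j+1}=D\pm\min(D,1)$. If $\eta_j=0$, let $\iota\in\{0,1,2\}$ be the absolute difference of the two signs, and put $t=a_j/h\le2/z_0$. Monotonicity of the sign function gives
$$D_{j+1}^2=D^2-2t\iota|\varphi_j'X_j|+t^2\iota^2|\varphi_j|^2\le D^2+J,\qquad J=4t^2|\varphi_j|^21_{\{|\varphi_j'X_j|\le t|\varphi_j|^2\}}.$$
By part 1 of (C), $\int J\,dP_w$ is bounded and tends to zero as $D\to\infty$, uniformly in $w$ and in the direction of $X_j$. Choose $D_*\ge1$ so that it is at most $p/2$ for $D\ge D_*$. For such $D$, the conditional mean increment of $\sqrt{D_j}$ is at most
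$$p\big(\sqrt{D+1}+\sqrt{D-1}-2\sqrt D\big)+\tfrac14D^{-3/2}\!\int J\,dP_w\le-\tfrac p8D^{-3/2}.$$
For $0<D<D_*$, this increment is at most a constant.

Next, $\lceil D_j\rceil$ drops by one with probability at least $p$. The conditional mean increment of $1-(p/2)^{\lceil D_j\rceil}$ is therefore at most $-(p/2)^{\lceil D\rceil}$ for every $D>0$. For a large constant $M$, the function
$$\psi(D)=\sqrt D+M\big[1-(p/2)^{\lceil D\rceil}\big]$$
satisfies (13).

### D. Proof of Lemma 2.4

By (B), $K_n=o(n)$. Put $m=n-K_n$, start $\widehat\theta_m=\theta_*$, and use the joining control. Let $\tau$ be the first $j\ge m$ at which an iterate is outside $\mathcal N$ or $D_j>n^{\delta/4}d_n/a_n$. By Theorem 2.2, $\tau>n$ w.o.p. By (13),
$$\mathbf E[\psi(D_{j+1});\tau>j+1]\le\big(1-cn^{-\delta/2}a_n^2/d_n^2\big)\,\mathbf E[\psi(D_j);\tau>j].$$
Hence $P(D_n>0,\tau>n)\le Cn\exp(-cn^{\delta/2})$, and $\theta_n=\widehat\theta_n$ w.o.p.

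Given $W$, the families $(Z_j)_{j<m-K_n}$ and $(\widehat\theta_n,Z_n,Z_{n+1},\dots)$ are independent. Their conditional laws depend only on $(W_j)_{j<m-K_n}$ and $(W_j)_{j\ge m}$, respectively. Their joint law is thus within $\beta(K_n)$ of the product law. This is negligible, since $K_n\ge cn^\delta$, and the first assertion follows.

Either sign change in the definition of symmetry reverses the sign of $\widehat\theta_j-\theta_*$ for all $j$. In the symmetric case, therefore, $\mathbf E\widehat\theta_n=\theta_*$. The Cauchy–Schwarz inequality shows that $\mathbf E(\theta_n-\widehat\theta_n)$ is negligible. □

### E. Proof of Lemma 2.5

For $i\le j-2K_j$, the covariance of $\theta_i$ and $\theta_j$ is $O(j^{-q})$ for every $q$, by Lemma 2.4. For the other $i\le j$, it is $O(j^\delta d_j^2)$ by Theorem 2.2. Summing gives the upper bound, since $\delta$ is arbitrary. The lower bound takes three steps.

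*1) The number of sign changes.* Let $x$ be the center of a ball of radius $s_n$ inside $\{\Lambda\le a_n\}$. Apply (8) with $\Pi\equiv x$, $\rho=d_n$, $m=\lceil n/2\rceil$, and $l=n$. Since $\Lambda(x)\le a_n$ and $d_n\le Ca_n\sqrt n$,
$$\sum_{n/2\le j<n}\frac{a_j\chi_j}{V(\theta_j)}\prec d_n+a_n\sqrt n+\frac{na_n^2}{d_n}\le C\frac{na_n^2}{d_n}.$$
As $V(\theta_j)\prec d_n$, we obtain $\sum_j\chi_j\prec na_n$.

Put $t=s_n/(4\sqrt r)$. The subgradient inequality gives $|f|\le2a_n/s_n$ within distance $s_n/2$ of $x$. By (9), $\mathbf E\omega_j(x,t)\le Ca_n/s_n$. If $f_j(\theta_j)\ne f_j(x)$, then $\chi_j\ge\ell_j(x)$. It follows that $|f_j(\theta_j)-f_j(x)|\le\omega_j(x,t)+2\chi_j/t$, and so
$$\sum_{n/2\le j<n}\mathbf E|f_j(\theta_j)-f_j(x)|\prec na_n/s_n. \tag{14}$$

*2) Reduction to windows.* For an integer $N=o(n)$, place at least $n/(5N)$ adjacent windows $[m,m+2N]$ in $[n/2,n]$. For each window put
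$$Y=\sum_{m<j<m+2N}v'\theta_j,\qquad Y^0=\mathbf E[Y\mid W,\theta_m,\theta_{m+2N}].$$
Given $W$, the iterates form a Markov chain. If we also condition on all iterates that are not interior to a window, the window interiors are independent. Hence, for every $l\ge n$,
$$v'Q_lv\ge\sum_{\text{windows}}\mathbf E(Y-Y^0)^2.$$
Couple two copies on one window, starting from $\widehat\theta_m=\theta_m$. If they agree at the right endpoint, then $Y^0=\widehat Y^0$. Therefore
$$4\,\mathbf E(Y-Y^0)^2\ge\mathbf E\big[(Y-\widehat Y)^2;\,D_{m+2N}=0\big]. \tag{15}$$
Both copies stay in $\mathcal N$ w.o.p.

*3) Separating and rejoining the copies.* Suppose first that $s_n/a_n<n^{3\delta}$. Take $N=1$ and use the control $v$ twice. With probability at least $p^2-o(1)$, we have $(\eta_m,\eta_{m+1})=(1,-1)$, $Y-\widehat Y=h$, and $D_{m+2}=0$. Thus
$$v'Q_lv\ge cna_n^2\ge cn^{1-12\delta}s_n^4/a_n^2.$$

Otherwise take $N=\lfloor n^{-4\delta}s_n^2/a_n^2\rfloor$. Then $N\ge\lfloor n^{2\delta}\rfloor$, and $N=o(n)$ by (B). By (14), at least half of the windows satisfy
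$$\sum_{j=m}^{m+2N-1}\mathbf E|f_j(\theta_j)-f_j(x)|\le n^\delta Na_n/s_n\le n^{-\delta}\sqrt N.$$
The same bound holds for the second copy, which has the same law. On such a window, use the control $v$ for $N$ steps and then the joining control for $N$ steps.

Fix $0<\varepsilon<1/8$ and put $T_i=\eta_m+\dots+\eta_{m+i-1}$. By the bivariate central limit theorem, the event
$$\sum_{i=1}^NT_i\ge N^{3/2},\qquad|T_N|\le\varepsilon\sqrt N$$
has probability at least some $c_\varepsilon>0$. By (12) and Markov's inequality, $\max_{i\le N}|X_{m+i}-T_iv|\le\varepsilon\sqrt N$ with probability $1-o(1)$. On the intersection of these events,
$$\sum_{i=1}^Nv'X_{m+i}\ge(1-\varepsilon)N^{3/2},\qquad D_{m+N}\le2\varepsilon\sqrt N.$$

Condition on such a first half. Let $\tau\le N$ be the number of further steps until $D=0$, or $D>\sqrt N/4$, or an iterate leaves $\mathcal N$, or the window ends. Optional stopping in (13) gives
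$$\mathbf E\psi(D_{m+N+\tau})+cN^{-3/4}\,\mathbf E\tau\le C\sqrt\varepsilon\,N^{1/4}.$$
The events $\{D_{m+N+\tau}>\sqrt N/4\}$ and $\{\tau=N\}$ thus have total conditional probability at most $C\sqrt\varepsilon$. Choose $\varepsilon$ to make this at most $1/2$.

It follows that, with unconditional probability bounded below, the copies rejoin and
$$Y-\widehat Y\ge h\big(1-\varepsilon-\tfrac14\big)N^{3/2}\ge hN^{3/2}/2.$$
By (15), $v'Q_lv\ge cna_n^2N^2\ge cn^{1-8\delta}s_n^4/a_n^2$.

These bounds hold for all large $n$, all $l\ge n$, and all unit $v$. Since $ns_n^4/a_n^2\to\infty$ by (B), and $\delta$ is arbitrary, the lower bound in (4) follows. □

### F. Proof of Theorem 2.6

We use Bernstein's blocking method. Put $\sigma=(v'Q_nv)^{1/2}$ and $\delta=c_0^2/8$. By (B) and Lemma 2.5,
$$1+d_j^3/a_j^2\le Cn^\delta j^{-c_0}\sigma,\qquad j\le n.$$
Let $m_1=\lceil n^{c_0/2}\rceil$ and $m_{i+1}=m_i+2K_{2m_i}$. For large $n$, we have $m_{i+1}\le2m_i$. Let $Y_i$ be the sum of $v'(\theta_j-\mathbf E\theta_j)$ over the block $m_i\le j<m_{i+1}$, $j\le n$.

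By Theorem 2.2 and the last display, the sum of $|\theta_j-\mathbf E\theta_j|$ over any one block, or over $j<m_1$, is $\prec n^{-2\delta}\sigma$. By Lemma 2.4, $(Y_1,\dots,Y_{i-1})$ and $(Y_{i+1},Y_{i+2},\dots)$ are independent up to a negligible total variation error.

Put $\Delta=n^{-\delta}\sigma$. Moving from left to right, collect consecutive $Y_i$ into a group until the $L^2$ norm of their sum first reaches $\Delta$. Skip one block and repeat. Let $U_1,\dots,U_k$ be the sums over the complete groups. Then $\|U_l\|_2=\Delta(1+o(1))$, and each skipped block has norm $o(\Delta)$. Up to negligible errors, the $U_l$ are mutually independent, and so are the skipped blocks.

We bound the oscillation inside a group, including the last incomplete one, by the arguments of Ottaviani and Hoffmann-Jørgensen. Every run of consecutive $Y_i$ in a group has a sum of $L^2$ norm at most $\Delta_1=4\Delta$. That sum exceeds $2\Delta_1$ in modulus with probability at most $1/4$. Also $\max_i|Y_i|\le\Delta_1$ w.o.p.

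Let $M$ be the largest modulus of the partial sums of a run. Stop at the first passage above $5\Delta_1$, skip the next block, and use the near independence of the rest. This gives $\frac34P(M>5\Delta_1)\le\frac14+o(1)$, so $P(M>5\Delta_1)\le1/2$ for every run. Stopping instead at the first passage above $x$ gives
$$P(M>x+7\Delta_1)\le\tfrac12P(M>x)+\text{a negligible term}.$$
Iterating $\lceil\log^2n\rceil$ times shows that $M\prec\Delta$.

Comparing $L^2$ norms in the decomposition of $v'S_n$ now gives $k\Delta^2/\sigma^2\to1$. Let $l(j)$ be the number of groups completed by time $j$. Doob's inequality for the skipped blocks, together with the bounds above, gives
$$\Big\|\max_{j\le n}\Big|v'S_j-\sum_{l\le l(j)}U_l\Big|\Big\|_2=o(\sigma).$$
In particular, $v'Q_jv/\sigma^2=l(j)/k+o(1)$ uniformly in $j$. Hence $l(k_n(t))/k\to t$ uniformly in $t$.

Finally, $\sigma^{-4}\sum_l\mathbf EU_l^4\prec n^{-2\delta}$. The invariance principle for independent arrays under Liapunov's condition shows that $\sigma^{-1}\sum_{l\le kt}U_l$ converges to standard Brownian motion. This proves the functional statement.

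Taking $t=1$ and $v_n$ proportional to $Q_n^{-1/2}u$, for each fixed $u\neq0$, gives the multivariate statement by the Cramér–Wold device. In the symmetric case, $\sum_j|\mathbf E\theta_j-\theta_*|<\infty$ by Lemma 2.4, while $\sigma\to\infty$. □

### G. Proof of Theorem 2.7

Integrating (D) along rays gives $d_n\asymp s_n\asymp\sqrt{a_n}$. Thus (B) holds, and $\widetilde\theta_n=\theta_n-\theta_*\prec\sqrt{a_n}$. By (1),
$$H\widetilde\theta_j=\xi_j+R_j-\frac{\theta_{j+1}-\theta_j}{a_j},\qquad R_j=f_j(\theta_j)-\xi_j+H\widetilde\theta_j.$$
By summation by parts, the partial sums of the last term up to time $n$ are $\prec n^{\gamma/2}$.

With $G(\theta,Z_j)=\xi_j$, formula (7) writes $\xi_j$ as a stationary ergodic martingale difference plus a coboundary, both having all moments. The invariance principle for stationary ergodic square-integrable martingale differences [19, Sec. 18] applies. So $n^{-1/2}\sum_{j\le nt}\xi_j$ converges to a Brownian motion with covariance $\Sigma t$, and its second moments converge.

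For a sequence $T_j$, write
$$[T]_n=\Big\|\max_{l\le n}\Big|\sum_{n/2<j\le l}T_j\Big|\Big\|_2.$$
By summing over dyadic blocks, it suffices to prove $[R]_n=O(n^{1/2-c})$ for i), and $[R-\mathbf ER]_n=O(n^{1/2-c})$ for ii).

We use the following fact. If $T_j$ is $\mathcal F_{j+1}$-measurable and $\mathbf E_{j-k}T_j=0$, where $1\le k\le n$, then
$$[T]_n\le C\sqrt{nk}\max_{n/2<j\le n}\|T_j\|_2.$$
This follows by applying Doob's inequality to each residue class modulo $k+1$.

Since $f$ is bounded, the remainder bound in (D) holds globally. By (9),
$$\mathbf E\omega_j(\theta,t)\le C\big[t+(|\theta-\theta_*|+t)^{1+\lambda}\big].$$
For $n/4\le j\le n$, we have $|f_j(\theta_j)-\xi_j|\le\omega_j(\theta_*,n^\delta\sqrt{a_n})$ w.o.p. Hence $\mathbf E|R_j|^2\prec\sqrt{a_n}$.

Take $k=\lceil a_n^{-2/(2b+1)}\rceil$. Since $b\ge2$, we have $k\sqrt{a_n}\le2a_n^{1/10}$. Apply (6), with $M=0$, to $\xi_j$ and to $\omega_j(\theta_*,n^\delta\sqrt{a_n})$. For $n/2<j\le n$, this gives
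$$|\theta_j-\theta_{j-k}|\prec a_n\sqrt k+a_nk\sqrt{a_n}\le Ca_n\sqrt k.$$
With $t=n^\delta a_n\sqrt k$, it follows that w.o.p.
$$\big|R_j-[f_j(\theta_{j-k})-\xi_j+H\widetilde\theta_{j-k}]\big|\le\omega_j(\theta_{j-k},t)+Ct.$$
Conditioning on $\mathcal F_{j-k}$ and using (5) and (D), we obtain
$$\mathbf E_{j-k}R_j\prec a_n\sqrt k+k^{-b}+a_n^{(1+\lambda)/2}\le Ca_n^\mu,\qquad\mu=\min\Big\{\frac{2b}{2b+1},\frac{1+\lambda}2\Big\}>\frac12.$$

By the fact above, $[R_j-\mathbf E_{j-k}R_j]_n\prec\sqrt n\,a_n^{1/20}$. Also $[\mathbf E_{j-k}R_j]_n\prec na_n^\mu$. The hypothesis of i) says exactly that $\gamma\mu>1/2$, so i) follows.

For ii), note that $K_n\asymp n^\delta/a_n$, so $2K_n\ge k$ for large $n$. The same fact gives
$$[\mathbf E_{j-k}R_j-\mathbf E_{j-2K_n}R_j]_n\prec n^{(1+\delta)/2}a_n^{\mu-1/2}.$$
For any $\gamma>0$, this is $O(n^{1/2-c})$ once $\delta$ is small. Since $R_j$ is a function of $(\theta_j,Z_j)$ and $K_j\le K_n$, Lemma 2.4 shows that $\|\mathbf E_{j-2K_n}R_j-\mathbf ER_j\|_2$ is negligible. This proves the required bound.

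All errors are $o(\sqrt n)$ in $L^2$, so $Q_n/n\to S^*$. The symmetric case follows from Lemma 2.4. □

### H. Proof of Corollary 3.1

Condition (A) is clear. Put $g(t)=\mathbf E(|e_1-t|-|e_1|+t\operatorname{sgn}e_1)$. This function is convex, and $0\le g(t)\le2|t|$. Because $\mathbf E\varphi_1=0$, the point $\theta_*$ is a minimizer and $\Lambda(\theta_*+x)=\mathbf Eg(x'\varphi_1)$. For $t\ge0$, let
$$\overline g(t)=g(t)+g(-t)=2\mathbf E(t-|e_1|)^+.$$
By compactness, there is a $c\in(0,1)$ with $P(v'\varphi_1>c)\ge c$ for all unit $v$. Hence
$$c\,\overline g(c|x|)\le\Lambda(\theta_*+x)\le\overline g(n^\delta|x|)+2|x|\,\mathbf E\big[|\varphi_1|;|\varphi_1|>n^\delta\big]. \tag{16}$$

The set $\{\Lambda\le a_n\}$ contains a point at distance at least $d_n/2$ from $\theta_*$. The left inequality gives $\overline g(cd_n/2)\le a_n/c$, and then $\overline g(c^2d_n/4)\le a_n/2$ by convexity. The right inequality now gives $s_n\ge c^2n^{-\delta}d_n/4$ for large $n$. So $d_n/s_n=n^{o(1)}$, and (B) holds for $\gamma<1/2$.

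It remains to check (3). Suppose that $P(e_1>0)>0$; the other case is analogous. Let $h_*(\varphi)=\max_{\theta\in\Theta_*}(\theta-\theta_*)'\varphi$. The integrand defining $g$ is nonnegative and equals $2(t-e_1)^+$ on $\{e_1>0\}$. Using a countable dense subset of $\Theta_*$, we get $h_*(\varphi_1)\le e_1$ a.s. on this event.

By homogeneity, $\{h_*=t\}$ is Lebesgue-null for each $t>0$. By independence, the inequality is therefore strict a.s. on $\{e_1>0\}$. This proves (3). □

### I. Proof of Proposition 3.3

Here $\Theta_*=[-1,1]$, and the $\xi_j=\varphi_je_j$ are uniform on $[-1,1]$. Almost surely, $f_j(\theta)=\xi_j$ for $|\theta|\le1$, and $f_j(\theta)\ge\xi_j$ for $\theta\le1$. Symmetry gives $\mathbf E\overline\theta_n=0$, and Theorem 2.2 gives $\limsup_n|\theta_n|\le1$ w.p. 1.

It suffices to show that $\liminf_nP(\overline\theta_n\ge1/4)>0$. The variance then stays away from zero, so the standardized average is asymptotically confined to a bounded interval.

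Let $\gamma>1/2$. With positive probability, $\xi_1\in[0.4,0.6]$ and $\sup_l|\sum_{j=2}^la_j\xi_j|\le0.1$. To see this, make finitely many terms small and apply Kolmogorov's inequality to the rest. On this event, $\theta_j\in[0.3,0.7]$ for all $j\ge2$.

Let $\gamma=1/2$ and $m=\lceil n/100\rceil$. By the invariance principle and the full support of Wiener measure, the event
$$\max_{m\le j\le n}\Big|\sum_{i=m}^{j-1}a_i\xi_i-\frac{100(j-m)}n\Big|\le0.01$$
has probability bounded below. Suppose that it occurs and that $\theta_m\ge-1.1$. The iterate then exceeds $1$ before time $0.05n$. Afterwards it stays above $0.9$, since $f_j(\theta_j)\ge\xi_j$ whenever $\theta_j\le1$. The earlier iterates contribute at least $-0.06$ to $\overline\theta_n$ with probability tending to one. Hence $\overline\theta_n\ge1/4$ with probability bounded below. □
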